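# The cost of the strong Wolfe curvature condition in the Polak-Ribière-Polyak conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand modified the Wolfe line search so that the Polak-Ribière-Polyak (PRP) method generates descent directions and converges on strongly convex functions. We determine how far the worst-case cost of this method can be reduced by changing the line search. Consider convex functions with an $L$-Lipschitz gradient and initial gap at most $\Delta$, and let $N=L\Delta/\varepsilon^2$. Gradient descent finds a gradient of norm at most $\varepsilon$ in $O(N)$ evaluations. We prove that the PRP method needs $\Omega(N^2/\log N)$ evaluations with every line search, deterministic or randomized, that enforces the strong curvature condition with a constant $\omega_2<1/3$. For Armand's line search, with decrease constant $\omega_1\le\omega_2$, the lower bound is $\Omega(N^2)$. This order is attained, in only $O(N)$ iterations, with a strengthened descent test and standard first trial steps. The hard functions are strongly convex, have $O(N)$ variables and are exponentially ill-conditioned. If the condition number is limited to $\kappa\ge N^4$, the two orders become $NH/\log H$ and $NH$, where $H=\min\{N,\log\kappa\}$.

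**Key words.** conjugate gradient method, line search algorithm, Wolfe conditions, evaluation complexity, lower bound

**AMS subject classification.** 90C25, 90C60, 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a differentiable function with gradient $g$, and write $g_k=g(x_k)$. From a point $x_0$, the Polak-Ribière-Polyak (PRP) method [13, 14] computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{1.1}$$

where

$$\beta_{k+1}=\frac{(g_{k+1}-g_k)^\top g_{k+1}}{\|g_k\|^2}.\tag{1.2}$$

The step $\alpha_k>0$ is usually required to satisfy the decrease condition

$$f(x_{k+1})\le f(x_k)+\omega_1\alpha_kg_k^\top d_k\tag{1.3}$$

and the strong curvature condition

$$|g_{k+1}^\top d_k|\le-\omega_2\,g_k^\top d_k.\tag{1.4}$$

A common choice, used in [1, 7], is $\omega_1=10^{-4}$ and $\omega_2=0.1$. These two conditions do not imply the descent condition

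$$g_{k+1}^\top d_{k+1}<0.\tag{1.5}$$

Armand [1] designed a line search that obtains (1.4) and (1.5) by replacing the right-hand side of (1.3) with a piecewise linear function of the step. He proved that the resulting method converges when $f$ is strongly convex, but gave no estimate of the work. One may hope that another decrease condition, or a better choice of trial steps, would give a guarantee as good as that of gradient descent. We show that this is impossible as long as (1.4) is kept with $\omega_2<1/3$.

Let $\mathcal F(L,\Delta,\kappa)$ be the class of problems $(f,x_0)$, in any dimension, such that $g$ is $L$-Lipschitz, $f-\frac{L}{2\kappa}\|\cdot\|^2$ is convex, and $f(x_0)-\inf f\le\Delta$. The value $\kappa=\infty$ gives the convex case. We look for a point where $\|g\|\le\varepsilon$, and we set

$$N=L\Delta/\varepsilon^2,\qquad H=\min\{N,\log\kappa\}.$$

Gradient descent with the step $1/L$ needs $O(N)$ evaluations. Suppose that $\omega_1\le\omega_2<1/3$, that $N$ is large and that $\kappa\ge N^4$. We prove the following worst-case bounds for the PRP method.

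- Every line search that enforces (1.4) needs $\Omega(NH/\log H)$ evaluations. It may be randomized, may remember the whole run, and may use any decrease condition or none.
- Armand's line search needs $\Omega(NH)$ evaluations, however its trial steps are chosen within its safeguards.
- Armand's line search needs only $O(NH)$ evaluations if (1.5) is replaced by a two-sided sufficient descent test and the first trial steps follow the Shanno-Phua rule [16].

On convex functions the cost is thus of order $\varepsilon^{-4}$, and no line search enforcing (1.4) improves on Armand's, so strengthened, by more than a logarithmic factor.

The complexity results that we know for the unmodified PRP method count iterations. Das Gupta, Freund, Sun and Taylor [4] bound its rate with exact line searches on strongly convex functions, and compute examples on which it does no better than steepest descent. Ding, Jin, Yang and Zhou [5, Proposition 4.1] give a quadratic on which the conjugate gradient iterates need order $N$ iterations. Evaluation bounds are available for variants that use restart tests and abandon the Wolfe conditions [2, 12]. For a single strong Wolfe search, Fridovich-Keil and Recht [6] give an upper bound that is logarithmic in $\kappa$. We know of no earlier lower bound on the work accumulated by the line searches of a conjugate gradient method.

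Such a bound does not follow by multiplying an iteration bound by a one-dimensional bound. The line search steers the iterates, and it may learn about future lines from past ones. In our example, every sequence of steps satisfying (1.4) makes $\|d_k\|/\|g_k\|$ grow geometrically to a prescribed level. The interval of acceptable steps shrinks accordingly, and its position on each of the later lines is hidden by information that no earlier line reveals. We use three classical tools: maxima of coordinate-like functions and nested intervals [9], and smoothing of a maximum [8, 11]. A logarithmic lower bound for nonconvex functions of one variable is given in [3].

Section 2 describes the line searches. The lower bounds are proved in Section 3 and the upper bound in Section 4.

## 2 The line search algorithm

By a *line search* we mean any procedure that, at iteration $k$, chooses trial steps $t>0$ one at a time and finally accepts one of them that satisfies (1.4). Each trial costs one *evaluation* and returns $f$ and $g$ at $x_k+td_k$. The choices may depend on all earlier evaluations, on $L,\Delta,\kappa,\varepsilon$, and on a random seed. The run stops as soon as an evaluated gradient has norm at most $\varepsilon$, even within a line search. The *cost* is the total number of evaluations, and it is infinite if the run never stops.

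We recall the algorithm of [1, Section 2] in a compact form. It is applied to $\phi(t)=f(x_k+td_k)$, with constants $\omega_1\in(0,1)$, $0<\tau_E<\tau_E'$ and $\tau_I\in(0,\frac12)$. Each occurrence of $\tau$ denotes a free choice in $[\tau_I,1-\tau_I]$.

---

**ARMAND'S LINE SEARCH**

Set $a=0$, $b=\infty$, $\ell=\phi(0)$, $s=\phi'(0)$, and choose a first trial step $t>0$.

PHASE I

1. While $\phi(t)>\ell+\omega_1(t-a)s$: set $b=t$ if $\phi'(t)>0$, and in either case replace $t$ by $a+\tau(t-a)$.
2. If $t$ satisfies the stopping criterion, return $t$. If $\phi'(t)\ge0$, set $(a,b)=(t,a)$ and go to Step 4.
3. Replace $\ell$ by $\ell+\omega_1(t-a)s$, then $s$ by $\max\{s,\phi'(t)\}$, then $a$ by $t$. If $b=\infty$, choose $t\in[(1+\tau_E)a,(1+\tau_E')a]$; otherwise set $t=a+\tau(b-a)$. Go to Step 1.

PHASE II

4. Set $t=a+\tau(b-a)$. If $\phi(t)>\phi(a)$, set $b=t$ and repeat Step 4.
5. If $t$ satisfies the stopping criterion, return $t$. If $\phi'(t)(t-a)\ge0$, set $b=a$. Set $a=t$ and go to Step 4.

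---

For the PRP method, the stopping criterion in [1] consists of (1.4) and (1.5). We call the interval between $a$ and $b$ the *bracket*. The first lemma shows that the safeguards keep the trial steps apart.

**Lemma 2.1** *Suppose that $\phi(t)\le\phi(0)+\omega_1t\phi'(0)$ at every $t>0$ with $\phi'(t)\le0$. Let $\bar\tau=\min\{\tau_I,\tau_E/(1+\tau_E)\}$. Then the $i$th trial step $t_i$ is at distance at least $\bar\tau^it_i$ from all earlier trial steps.*

**Proof.** Since $s\ge\phi'(0)$, every trial rejected in Step 1 has $\phi'>0$. Hence each trial that is not returned becomes an end of the bracket, and the bracket has no earlier trial in its interior.

We add to the induction the claim that, after $i$ trials, a bounded bracket has length at least $\bar\tau^i$ times its right end. Both claims hold for $i=1$. An extrapolated trial satisfies $t-a\ge\bar\tau t$. Any other trial is at distance at least $\tau_I|b-a|$ from both ends. In either case both claims are preserved. $\square$

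The second lemma bounds the cost of one search. Its constants depend only on $\omega_1,\tau_I,\tau_E,\tau_E'$.

**Lemma 2.2** *Let $\phi$ be convex, with a $\Lambda$-Lipschitz derivative and $\phi(0)-\inf\phi\le\Delta$. Suppose that $\phi'(0)<-\zeta<0$ and that the stopping criterion holds wherever $|\phi'|\le\zeta$. Let $t_1$ be the first trial step and set*

$$G=1+\log\frac{\max\{t_1,\Delta/\zeta\}}{\min\{t_1,\zeta/\Lambda\}}.$$

*(i) The search ends after $O\big(G\,(1+\log(|\phi'(0)|/\zeta))\big)$ trials.*

*(ii) The returned step $\alpha$ satisfies $\phi(\alpha)\le\phi(0)$ and $\alpha\le\Delta/(\omega_1\zeta)$. If $\phi'(\alpha)>0$, then $\phi(0)-\phi(\alpha)\ge\omega_1(\phi(0)-\min\phi)$.*

**Proof.** In Phase I we have $s=\phi'(a)<-\zeta$ and $\phi(a)\le\ell$. Convexity gives $a\le\Delta/\zeta$, so no trial exceeds $\max\{t_1,(1+\tau_E')\Delta/\zeta\}$. A trial with $t-a\le(1-\omega_1)\zeta/\Lambda$ passes the test in Step 1. Call one execution of Step 1 a *round*. It follows that a round takes $O(G)$ trials, and that the first round ends with $t\ge\min\{t_1,\tau_I(1-\omega_1)\zeta/\Lambda\}$.

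Call a round *clean* if all its rejected trials have $\phi'>0$. Apart from the first trial, the last one, and the one that makes $b$ finite, each trial in a clean round or in Phase II does one of two things. It multiplies $a$ by at least $1+\tau_E$ while $b=\infty$, or it multiplies $|b-a|$ by at most $1-\tau_I$. The other rounds never enlarge the bracket. While the search continues, a bounded bracket contains a minimizer of $\phi$ and $|\phi'(a)|>\zeta$, so $|b-a|\ge\zeta/\Lambda$. Hence the clean rounds and Phase II take $O(G)$ trials in all.

To count the other rounds, let $\bar\omega=\sqrt{\omega_1}$ and divide Phase I into epochs. An epoch starts at a value $a_0$ of $a$, with slope $s_0=\phi'(a_0)$. It lasts while $a<p$, where $p$ is the first point with $\phi'(p)=\bar\omega s_0$. There are $O(1+\log(|\phi'(0)|/\zeta))$ epochs.

In a round that is not clean, the last rejected trial $t$ has $\phi'(t)\le0$. Its rejection and convexity give

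$$\omega_1s_0(t-a_0)<\phi(t)-\phi(a_0)\le\bar\omega s_0(\min\{t,p\}-a_0).$$

Thus $t-a_0>(p-a_0)/\bar\omega$. Unless it ends Phase I, the round therefore increases $a$ by at least $\tau_I(1/\bar\omega-1)(p-a_0)$. An epoch contains $O(1)$ such rounds, and (i) follows.

Let $t$ be the last trial that passes Step 1. Then $\alpha\le t$ and $\phi(\alpha)\le\phi(t)$. By convexity, the slope $s$ used on each successive piece of $[0,t]$ is at most $\min\{\phi',-\zeta\}$ on that piece. Therefore

$$\phi(t)\le\phi(0)+\omega_1\int_0^t\min\{\phi'(u),-\zeta\}\,du.$$

This gives the first two assertions of (ii). If $\phi'(\alpha)>0$, then $[0,t]$ contains a minimizer of $\phi$, and the integral is at most $\min\phi-\phi(0)$. $\square$

## 3 A lower bound for the PRP conjugate gradient method

Throughout this section $0<\omega_2<1/3$. We fix $\sigma_1$ and $\sigma_2$ with

$$\frac{\omega_2}{1-\omega_2}<\sigma_1<\sigma_2<\frac12,\tag{3.1}$$

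and set $\gamma=\frac12(1-\sigma_1/\sigma_2)$ and $T=3/(\frac12-\sigma_2)>6$.

Let $\Psi(M)$ be the set of convex functions $\psi:\mathbb R\to\mathbb R$ with an $M$-Lipschitz derivative and with $\psi(\xi)=|\xi|$ for $|\xi|\ge1$. Such a function satisfies $|\psi'|\le1$ and $|\xi|\le\psi(\xi)\le\max\{|\xi|,1\}$. A point $\xi$ is called *good* for $\psi$ if $|\psi'(\xi)|<1-\gamma$. We first show how to hide the good points.

**Lemma 3.1** *Let $m\ge1$ be an integer and $\rho=\gamma/(8m)$. There are functions $\psi^z\in\Psi(2\rho^{-m})$, indexed by $z\in\{-1,1\}^m$, with the following property. Draw $z$ uniformly, and let a deterministic procedure evaluate $\psi^z$ and its derivative at adaptively chosen points.*

*(i) The probability that one of the first $q$ points is good is at most $2q/m$.*

*(ii) The probability that the first point chosen in $[-1,1]$ is good is at most $2^{-m}$.*

**Proof.** Set $c_0=0$, $c_i=c_{i-1}+2z_i\rho^i$ and $J_i=[c_i-\rho^i,c_i+\rho^i]$. Then $J_i\subset J_{i-1}$, and the two possible positions of $J_i$ in $J_{i-1}$ are disjoint.

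Let $\nu_m$ be the uniform probability measure on $J_m$. For $i=m,\dots,1$, define

$$\nu_{i-1}=(1-4\rho)\nu_i+4\rho\,\nu_i',$$

where $\nu_i'$ is uniform on the interval of length $\rho^{i-1}$ centered at $c_{i-1}-\frac12z_i(1-4\rho)\rho^{i-1}$. By descending induction, $\nu_i$ is supported in $J_i$, has mean $c_i$, and has density at most $\rho^{-m}$. Hence

$$\psi^z(\xi)=\int|\xi-w|\,d\nu_0(w)$$

belongs to $\Psi(2\rho^{-m})$. Its derivative is $2\nu_0((-\infty,\xi])-1$, and $\nu_0(J_m)\ge1-4m\rho=1-\gamma/2$. So all good points lie in $J_m$.

Outside $J_i$ we have $\int|\xi-w|\,d\nu_i(w)=|\xi-c_i|$. There, $\psi^z$ and its derivative depend only on $z_1,\dots,z_i$. The case $i=0$ proves (ii), because the $2^m$ possible intervals $J_m$ are disjoint.

To prove (i), after each evaluation at $\xi$ reveal $z_1,\dots,z_i$, where $i$ is the first index with $\xi\notin J_i$. If there is no such index, reveal all of $z$. The revealed signs determine all the answers, and given them the other signs are uniform.

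Suppose that $l$ signs are known. The next point reveals more than $j$ new signs only if $l+j<m$ and the point lies in $J_{l+j}$. This has probability at most $2^{-j}$. The expected number of signs known after $q$ evaluations is therefore at most $2q$. A good point reveals all $m$ signs, and Markov's inequality gives (i). $\square$

We now define the objective function. Let $\delta>0$ be a sufficiently small constant depending only on $\omega_2$. Until the end of Proposition 3.3, the constants in $O(\cdot)$ depend only on $\omega_2$, and not on $\delta$. Let $K$ be a positive even integer and let $\eta$ satisfy

$$\delta(1+\delta)^{1-K/2}\le\eta\le\delta/K.\tag{3.2}$$

Set $\eta_0=\delta$ and, for $1\le k\le K$,

$$\eta_k=\max\{\eta,\ \delta(1+\delta)^{1-k}\},\qquad\lambda_k=\eta_{k-1}/\eta_k\in[1,1+\delta].$$

Then $\eta_k=\eta$ for $k\ge K/2$, and

$$\sum_{k=0}^K\eta_k^2=O(\delta).\tag{3.3}$$

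Choose unit vectors $e,v_1,\dots,v_K$ in $\mathbb R^{K+1}$ such that

$$v_{k-1}^\top v_k=1-\lambda_k\qquad(2\le k\le K)$$

and all other pairs are orthogonal. They exist because the prescribed Gram matrix has its eigenvalues in $[1-2\delta,1+2\delta]$.

Let $\xi_0=0$ and $\xi_{k+1}=\xi_k+T/\eta_k$. Given any functions $\psi_k\in\Psi(2/\eta_{k-1})$, define the convex *pieces*

$$\begin{aligned}
u_0(x)&=-\delta\,e^\top x,\\
u_k(x)&=v_k^\top x+\sigma_2\eta_{k-1}\psi_k(e^\top x-\xi_k)-kT/2\qquad(1\le k\le K),\\
u_{K+1}(x)&=-(K+1)T/2.
\end{aligned}$$

Write $u=(u_0,\dots,u_{K+1})$ and let $\Sigma$ be the unit simplex of $\mathbb R^{K+2}$. We take $x_0=0$, $\mu=\eta^4$ and

$$f(x)=\frac12+\max_{\pi\in\Sigma}\Big(\pi^\top u(x)-\frac12\|\pi\|^2\Big)+\frac\mu2\|x\|^2.\tag{3.4}$$

The maximizer $\pi(x)$ is the projection of $u(x)$ onto $\Sigma$, and

$$g(x)=\sum_j\pi_j(x)\nabla u_j(x)+\mu x.$$

Call the piece $j$ *idle* at $x$ if $u_j(x)\le\max_iu_i(x)-1$. The projection has the form $\pi_j=\max\{u_j-c,0\}$, with $c\ge\max_iu_i-1$. An idle piece thus has $\pi_j(x)=0$, and deleting it changes neither $f(x)$ nor $g(x)$.

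**Lemma 3.2** *(i) The function $f$ is $\mu$-strongly convex, $g$ is $4$-Lipschitz, and $f(0)-\inf f\le KT$.*

*(ii) Let $0\le k<K$. If $v_{k+1}^\top x\ge0$ and $v_j^\top x=0$ for all $j\ge k+2$, then $u_j(x)\le u_{k+1}(x)-2$ for all $j\ge k+2$.*

*(iii) We have $u_0(0)=0$ and $u_j(0)\le-3$ for $j\ge1$.*

**Proof.** Let $k+1\le j<K$ and $\xi=e^\top x$. Under the assumptions of (ii), and since $\eta_{j-1}\ge\eta_j$,

$$u_{j+1}(x)-u_j(x)\le\sigma_2\eta_j\big(|\xi-\xi_{j+1}|+1-|\xi-\xi_j|\big)-T/2\le\sigma_2T+\delta-T/2\le-2.$$

Also $u_{K+1}(x)\le u_K(x)-T/2$. This proves (ii). Assertion (iii) follows from $u_1(0)=\sigma_2T-T/2=-3$ and (ii) with $k=0$.

The maximum in (3.4) is a maximum of convex functions, which gives the strong convexity. By (3.3), the Jacobian of $u$ has squared norm at most $2$. The projection onto $\Sigma$ is nonexpansive, and each $\nabla u_j$ is $1$-Lipschitz because $2\sigma_2<1$. So $g$ is Lipschitz with constant $2+1+\mu\le4$. Finally, $f\ge u_{K+1}\ge-KT$, and $f(0)=0$ by (iii). $\square$

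The next proposition describes the run for every possible choice of the steps.

**Proposition 3.3** *Let $0\le k<K$, and let $x_1,\dots,x_k$ be generated by (1.1)–(1.2) with any positive steps satisfying (1.4). There is a positive multiple $p_k$ of $d_k$, determined by $g_0,\dots,g_k$, with the following properties. For $t\ge0$, put*

$$x(t)=x_k+tp_k,\qquad\phi(t)=f(x(t)),\qquad\xi(t)=e^\top x(t)-\xi_{k+1}.$$

*(i) For all $t\ge0$, the pieces $j\ge k+2$ are idle at $x(t)$, and $\|g(x(t))\|>\sigma_1\delta$.*

*(ii) The set $I=\{t\ge0:|\xi(t)|\le1\}$ is an interval $[t_-,t_+]$ with $t_-\ge3$ and $t_+-t_-\le3\eta_k$.*

*(iii) We have $\phi'(0)<0$. If $|\phi'(t)|\le\omega_2|\phi'(0)|$, then $\xi(t)$ is good for $\psi_{k+1}$.*

*(iv) If $\phi'(t)\le0$ or $t\in I$, then $\phi(t)\le\phi(0)+\omega_2t\phi'(0)$.*

**Proof.** We argue by induction on $k$, assuming for all $j\le k$ that

$$x_j\in\operatorname{span}\{e,v_1,\dots,v_{j-1}\},\qquad|e^\top x_j-\xi_j|\le1,\qquad\|x_j\|\le2Tj/\eta,\tag{3.5}$$

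$$u_j(x_j)\le\tfrac12-jT/2,\qquad u_i(x_j)\le u_j(x_j)-2\quad(i\ne j),\tag{3.6}$$

$$|g_j^\top p_{j-1}|\le\sigma_1\quad\text{if }j\ge1.\tag{3.7}$$

For $j=0$ this follows from Lemma 3.2 (iii). These hypotheses contain no unspecified constant, so the constants below do not grow with $k$.

*The direction.* By (3.2), $\|x\|\le2TK/\eta$ implies

$$\|\mu x\|\le2T\delta\eta^2\le\eta^2.\tag{3.8}$$

By (3.6), only the piece $j$ contributes at $x_j$. Hence $g_0=-\delta e$ and, for $1\le j\le k$,

$$g_j=v_j+h_je+\mu x_j,\qquad|h_j|\le\eta_{j-1}.$$

It follows that $\|g_j\|^2=1+O(\eta_j^2)$ and $g_j^\top g_{j-1}=1-\lambda_j+O(\eta_j^2)$ for $1\le j\le k$; here $\lambda_1=1$. Therefore

$$\beta_1=\delta^{-2}\big(1+O(\delta^2)\big),\qquad\beta_j=\lambda_j\big(1+O(\eta_j^2)\big)\quad(2\le j\le k).\tag{3.9}$$

Define $\theta_0=1/\delta$, $\theta_j=\theta_{j-1}/\beta_j$, $q_j=\theta_jd_j$ and $p_j=q_j/\eta_j$. By (3.3) and (3.9), $\theta_j=\eta_j(1+O(\delta))$ for $1\le j\le k$. By (1.1), $q_0=e$ and $q_j=q_{j-1}-\theta_jg_j$, so

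$$q_k=\Big(1-\sum_{j=1}^k\theta_jh_j\Big)e-\sum_{j=1}^k\theta_jv_j-\mu\sum_{j=1}^k\theta_jx_j.$$

The last term lies in $\operatorname{span}\{e,v_1,\dots,v_{k-1}\}$ and has norm at most $2\delta K\eta^2=O(\delta\eta)$. Using (3.3) and the inner products of the $v_j$, we obtain

$$\begin{gathered}
e^\top q_k=1+O(\delta),\qquad\|q_k\|=1+O(\delta),\qquad v_j^\top q_k=-\eta_j(1+O(\delta))\quad(1\le j\le k),\\
0\le v_{k+1}^\top q_k=O(\delta\eta_k),\qquad v_j^\top q_k=0\quad(j\ge k+2).
\end{gathered}\tag{3.10}$$

In particular $t_\pm=T+O(\delta)$, and (ii) holds. Moreover, $\|x(t)\|\le2T(k+1)/\eta$ on $[0,t_+]$, so (3.8) applies there.

*The pieces along the ray.* Write $U_j(t)=u_j(x(t))$. By (3.5), $v_j^\top x_k=0$ for $j\ge k+1$. Thus (3.10) and Lemma 3.2 (ii) give $U_j\le U_{k+1}-2$ for all $j\ge k+2$ and $t\ge0$. This is the first part of (i).

From (3.10), and since $\eta_j\ge\eta_k$ for $j\le k$, we have for all $t\ge0$

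$$U_j'(t)\le-(1-\sigma_2)+O(\delta)<0\qquad(0\le j\le k),\tag{3.11}$$

$$U_{k+1}(t)\ge-(k+1)T/2,\qquad U_{k+1}'(t)=\sigma_2\psi_{k+1}'(\xi(t))+O(\delta).\tag{3.12}$$

On $I$ we also have $U_{k+1}=-(k+1)T/2+O(\delta)$. For $j\le k$ and $t\ge t_-$, relations (3.6) and (3.11) give

$$U_j(t)\le\frac12-\frac{kT}2-(1-\sigma_2)T+O(\delta)=-\frac{(k+1)T}2-\frac52+O(\delta)\le U_{k+1}(t)-2.\tag{3.13}$$

So only the piece $k+1$ contributes for $t\ge t_-$.

*The acceptable steps.* By (3.8), $|\mu x(t)^\top p_k|=O(\delta)$ on $I$. Hence

$$\phi'(t)=\sigma_2\psi_{k+1}'(\xi(t))+O(\delta)\qquad(t\in I).\tag{3.14}$$

Since $\phi$ is convex,

$$\phi'\le-\sigma_2+O(\delta)<-\sigma_1\ \text{ on }[0,t_-],\qquad\phi'>\sigma_1\ \text{ on }[t_+,\infty).\tag{3.15}$$

If $k=0$, then $\phi'(0)=-1$. Otherwise

$$\phi'(0)=\lambda_k\,g_k^\top p_{k-1}-(\theta_k/\eta_k)\|g_k\|^2,$$

and (3.7) gives $|\phi'(0)+1|\le\sigma_1+O(\delta)$. By (3.1), $\omega_2(1+\sigma_1)<\sigma_1$. In both cases, therefore,

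$$0<-\omega_2\phi'(0)\le\sigma_1.\tag{3.16}$$

A step satisfying (1.4) thus has $|\phi'(t)|\le\sigma_1$. It lies in $I$ by (3.15), and (3.14) gives

$$|\psi_{k+1}'(\xi(t))|\le1-2\gamma+O(\delta)<1-\gamma.$$

This proves (iii). Together with (3.13) and the estimates preceding it, it also proves (3.5)–(3.7) for $j=k+1$.

By (3.14), (3.15) and (ii), $\phi(t)\le\phi(0)-\sigma_1t$ on $[0,t_+]$, and $\phi'>0$ beyond $t_+$. With (3.16), this proves (iv).

*The size of the gradient.* For $t\ge t_-$ we have $v_{k+1}^\top g(x(t))=1+\mu v_{k+1}^\top x(t)\ge1$. For $t\le t_-$ and $k=0$, (3.15) and $\|p_0\|=1/\delta$ give $\|g(x(t))\|>\sigma_1\delta$.

Let $t\le t_-$ and $k\ge1$. Outside an initial interval of length $O(\delta)$ we have $e^\top x(t)\ge\xi_k+1$, and so $U_k'=-(1-\sigma_2)+O(\delta)$. On that initial interval $U_k'=O(1)$. Hence

$$U_k(t)\ge U_k(0)-(1-\sigma_2)t-O(\delta).$$

By (3.6) and (3.11), the pieces $j<k$ are idle. The gradient is then within $O(\delta)$ of a convex combination of $v_k$ and $v_{k+1}$, so its norm is at least $1/2$. This completes (i). $\square$

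**Theorem 3.4** *Let $0<\omega_2<1/3$. There are constants $c>0$ and $N_0$, depending only on $\omega_2$, with the following property. Whenever $N\ge N_0$ and $N^4\le\kappa\le\infty$, the class $\mathcal F(L,\Delta,\kappa)$ contains a finite family of strongly convex problems, in dimension at most $N$, such that:*

*(i) With any line search, the expected cost of the PRP method on some problem of the family is at least $cNH/\log H$.*

*(ii) Suppose that Armand's line search is used with $\omega_1\le\omega_2$, any admissible choice of trial steps, and any stopping criterion that includes (1.4). Then the expected cost on some problem of the family is at least $cNH/\log(1/\bar\tau)$, with $\bar\tau$ as in Lemma 2.1.*

**Proof.** Let $\varepsilon_0=\sigma_1\delta$, and let $K$ be the largest even integer with $4KT/\varepsilon_0^2\le N$. Set

$$\eta=\max\{(4/\kappa)^{1/4},\ \delta(1+\delta)^{1-K/2}\}.$$

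We have $(4/\kappa)^{1/4}\le\sqrt2/N\le\delta/K$. So (3.2) holds for large $N$, and $\log(1/\eta)=\Omega(H)$. Let $m$ be the largest integer with $(\gamma/(8m))^m\ge\eta$. Then $m=\Omega(H/\log H)$.

For $k\le K/2$, let $\psi_k(\xi)=(1+\xi^2)/2$ on $[-1,1]$. For $k>K/2$, draw the $\psi_k$ independently from the family of Lemma 3.1. They belong to $\Psi(2/\eta)$ by the choice of $m$.

Since $\mu\ge4/\kappa$, Lemma 3.2 gives $(f,0)\in\mathcal F(4,KT,\kappa)$. With $B=4\varepsilon/(L\varepsilon_0)$, the function $(LB^2/4)f(x/B)$ defines a problem of $\mathcal F(L,\Delta,\kappa)$. This scaling multiplies gradients by $\varepsilon/\varepsilon_0$ and preserves the method and all the line search tests. We may therefore work with $f$ and the tolerance $\varepsilon_0$.

By Proposition 3.3 (i), the run cannot stop during its first $K$ line searches. We may assume that these searches end almost surely, since otherwise the expected cost is infinite.

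Fix $k$ with $K/2\le k<K$, and condition on the random seed and on all the $\psi_j$ except $\psi_{k+1}$. The piece $k+1$ is idle on the rays of iterations $0,\dots,k-1$, whichever function $\psi_{k+1}$ is drawn. By induction on the evaluations, the run up to the start of iteration $k$ does not depend on $\psi_{k+1}$.

During iteration $k$, the answer to a trial $t$ is determined by $\psi_{k+1}$ and $\psi_{k+1}'$ at $\xi(t)$. By Proposition 3.3 (iii), the search cannot end before one of these points is good. Lemma 3.1 (i) shows that it makes more than $m/4$ trials with probability at least $1/2$. Summing over $k$, the expected cost is at least $Km/16$. This is an average over the family, so (i) follows.

For (ii), Lemma 3.1 (ii) shows that, with probability at least $1/2$, the first trial in $I$ is not good. A second trial in $I$ is then needed; let it be the $i$th trial of this search. Proposition 3.3 (iv) allows us to apply Lemma 2.1, and Proposition 3.3 (ii) gives

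$$3\bar\tau^i\le\bar\tau^it_i\le t_+-t_-\le3\eta.$$

Thus $i\ge\log(1/\eta)/\log(1/\bar\tau)$. Summing over $k$ proves (ii). $\square$

On these problems, every step that satisfies (1.4) during the first $K$ iterations also satisfies (1.3) for any $\omega_1\le\omega_2$. The first $K$ directions are all descent directions. The cost is therefore due to the curvature condition alone.

The proof also shows that $\beta_k>0$ and $|g_k^\top g_{k-1}|=O(\delta)\|g_k\|^2$ for $1\le k<K$, and that $n>K$. Theorem 3.4 thus remains true if $\beta_k$ is replaced by $\max\{\beta_k,0\}$ as in [7]. It also remains true if the method is restarted every $n$ iterations, or whenever $|g_k^\top g_{k-1}|\ge0.2\|g_k\|^2$ as in [15].

## 4 A matching upper bound

We now use Armand's line search with the stopping criterion made of (1.4) and

$$|\beta_{k+1}g_{k+1}^\top d_k|\le\tfrac12\|g_{k+1}\|^2.\tag{4.1}$$

Like (1.5), condition (4.1) holds near any stationary point of $\phi$ at which $g\ne0$. With $D_k=-g_k^\top d_k$, it gives

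$$\tfrac12\|g_k\|^2\le D_k\le\tfrac32\|g_k\|^2.\tag{4.2}$$

The first trial step is any number in $[1/(NL),N/L]$ for $k=0$. For $k\ge1$ it is $\alpha_{k-1}D_{k-1}/D_k$, which is the Shanno-Phua rule [16] used in [1].

**Theorem 4.1** *Let $\omega_1,\omega_2\in(0,1)$, $N\ge2$ and $N\le\kappa\le\infty$. On every problem of $\mathcal F(L,\Delta,\kappa)$, this algorithm stops after $O(N)$ iterations and $O(NH)$ evaluations. The constants depend only on $\omega_1,\omega_2,\tau_I,\tau_E,\tau_E'$.*

**Proof.** Suppose that the run begins iteration $k$, so that $\|g_j\|>\varepsilon$ for $j\le k$. At a trial point with $\|g\|>\varepsilon$, formula (1.2) gives $|\beta|\le2\|g\|^2/\varepsilon^2$. Hence (1.4) and (4.1) hold there if $|\phi'|\le\zeta:=\omega_2\varepsilon^2/4$. At any other trial point the run stops. Lemma 2.2 therefore applies to each search, with $\Lambda_j=L\|d_j\|^2$.

Let $y_j=g_{j+1}-g_j$. We use the inequality [10, Theorem 2.1.5]

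$$\|g(x)-g(x')\|^2\le2L\big(f(x)-f(x')-g(x')^\top(x-x')\big),$$

valid for convex $f$ with an $L$-Lipschitz gradient. If $g_{j+1}^\top d_j\le0$, it gives $\|y_j\|^2\le2L(f(x_j)-f(x_{j+1}))$. Otherwise, let $x'$ minimize $f$ on the line, and apply the inequality with $x=x_j$ and with $x=x_{j+1}$. By Lemma 2.2 (ii),

$$\|y_j\|^2\le8L\big(f(x_j)-f(x')\big)\le(8L/\omega_1)\big(f(x_j)-f(x_{j+1})\big).$$

Summing, we obtain

$$\sum_{j<k}\|y_j\|^2\le8L\Delta/\omega_1.\tag{4.3}$$

Set $r_j=\|d_j\|/\|g_j\|$. Then $r_0=1$, and $r_j\ge\frac12$ by (4.2). From (1.1) and (1.2),

$$r_{j+1}\le1+\frac{\|y_j\|}{\|g_j\|}\,r_j.\tag{4.4}$$

By (1.4) and (4.2), $\|y_j\|\|d_j\|\ge y_j^\top d_j\ge\frac12(1-\omega_2)\|g_j\|^2$. Thus $r_{j+1}\le Ar_j\|y_j\|/\|g_j\|$, where $A=1+2/(1-\omega_2)$. Take logarithms, sum, and use $1+\log w\le2w^2$ and (4.3):

$$\log r_k+\sum_{j<k}\Big(1+\log\frac{\|g_j\|}\varepsilon\Big)\le\sum_{j<k}\Big(1+\log\frac{A\|y_j\|}\varepsilon\Big)\le\frac{16A^2}{\omega_1}N.\tag{4.5}$$

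Hence $k=O(N)$ and $\log r_k=O(N)$. If $\kappa<\infty$, strong convexity gives

$$\|y_j\|\|d_j\|\le\kappa\,y_j^\top d_j\le3\kappa\|g_j\|^2,$$

and (4.4) gives $r_{j+1}\le1+3\kappa$. In all cases $|\log r_j|=O(H)$ for $j\le k$.

We have $\varepsilon^2<\|g_j\|^2\le2L\Delta=2N\varepsilon^2$ and $\log N\le H$. Condition (1.4) and Lemma 2.2 (ii) give

$$(1-\omega_2)D_j/\Lambda_j\le\alpha_j\le\Delta/(\omega_1\zeta).$$

It follows that $\Delta/\zeta$, $\zeta/\Lambda_j$ and all the first trial steps lie within a factor $\exp(O(H))$ of $1/L$. So $G=O(H)$ in Lemma 2.2, and the search at iteration $j$ costs $O\big(H(1+\log(\|g_j\|/\varepsilon))\big)$ evaluations. By (4.5), the searches $j<k$ cost $O(NH)$ in all. The search at iteration $k$ costs $O(H\log N)$. $\square$

**Corollary 4.2** *Let $\omega_1\le\omega_2<1/3$, $N\ge N_0$ and $\kappa\ge N^4$. The worst-case cost of this algorithm on $\mathcal F(L,\Delta,\kappa)$ is $\Theta(N\min\{N,\log\kappa\})$. In particular, it is $\Theta(L^2\Delta^2/\varepsilon^4)$ in the convex case.*

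**Proof.** Combine Theorem 3.4 (ii) and Theorem 4.1. $\square$

The following example shows that Theorem 4.1 fails if (4.1) is replaced by the plain descent condition (1.5).

**Example 4.3** Let $\omega_1\le\omega_2<1/3$ and consider

$$f(x)=\tfrac12x^\top Qx,\qquad Q=\begin{pmatrix}1+\omega_2&w\\w&1\end{pmatrix},\qquad g_0=\begin{pmatrix}-1\\0\end{pmatrix},$$

where $w$ decreases to $w_*=(\omega_2^3/(1-\omega_2))^{1/2}$. For $w$ near $w_*$, the eigenvalues of $Q$ lie in $[\frac12,2]$ and the problem belongs to $\mathcal F(2,1,4)$.

The first trial step $1$ gives

$$g_1=(\omega_2,w)^\top,\qquad d_1=(\|g_1\|^2,-w)^\top,\qquad D_1=(1-\omega_2)w^2-\omega_2^3>0.$$

It satisfies (1.3)–(1.5) and is accepted. The next search starts at $t=1/D_1$. It cannot leave Step 1 before $\phi(t)<\phi(0)$, which requires $t<4D_1/w_*^2$. Each rejection multiplies $t$ by at least $\tau_I$, so the number of trials tends to infinity as $D_1\to0$.

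On this line, $\|g\|^2\ge f\ge f(x_1)-O(D_1^2)$, and $f(x_1)\ge\omega_2^2/4$. With $\varepsilon=\omega_2/4$, the run therefore does not stop during these trials. The cost is unbounded although $L$, $\Delta$, $\kappa$ and $\varepsilon$ are fixed.

## 5 Conclusion

For $\omega_2<1/3$, no change to the decrease condition or to the trial steps can give the PRP method the $O(\varepsilon^{-2})$ evaluation bound of gradient descent on smooth convex functions. The exponent is $4$ when the strong curvature condition is kept. Armand's line search, with the test (4.1) and Shanno-Phua first steps, attains this exponent, and its worst-case cost is determined up to a constant factor.

For arbitrary line searches, a factor $\log H$ remains between our bounds. The lower bound does not cover $\omega_2\ge1/3$, the range $\kappa<N^4$, or the weak curvature condition. Nor does it cover restarts based on the angle between $d_k$ and $-g_k$, or the variant of [1] that computes $\beta_{k+1}$ from an intermediate point.
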